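# Decentralized Optimal Equilibrium Learning From Incomplete Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When content/discontent signals are relayed over a dynamic network, an agent often hears only some of the signals of a phase. This paper asks what these incomplete table columns are worth. For every network drawn i.i.d. across phases, we determine the minimax exploration length over all decision rules, up to a polynomial factor. With four or more actions per agent, discarding incomplete columns is optimal. With two or three, a rule that counts the *parity* of the discontent signals can be exponentially faster, and can identify the optimal equilibrium before any agent has seen it endorsed unanimously. We compute the optimal exponent for multi-hop relaying over Erdős–Rényi networks. We also show that majority polling, the existing way of using incomplete columns, has linear regret below a sharp threshold on the table depth.

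## I. INTRODUCTION

Agents that share an environment but not a model of it must find a stable and efficient joint action from local observations. Content/discontent mechanisms reduce this task to a question of unanimity. Unanimity is hard to verify over unreliable links, since one missing message may hide the only objection.

For example, the dynamics of [1], [2] select efficient outcomes through private moods, and [3] lets agents communicate these moods. Their guarantees are asymptotic. The schemes of [4], [5] obtain finite-time guarantees by randomizing a broadcast bit so that unanimous endorsement is most likely at the optimum.

Most recently, Kiremitci and Sayin [6] extended this decentralized optimal equilibrium learning (DOEL) framework to dynamic networks. Their Networked-DOEL dynamics relay tables with one column for each of the last $m$ phases. Their algorithm polls the entries that have arrived, whereas their analysis counts only complete columns. If $q$ is the probability of a complete column and $\theta_0$ is the probability of exploring and endorsing the optimum, their exploration length scales as $1/(q\theta_0)^2$. No lower bound is given.

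This paper determines the best use of the same tables. For $n$ agents with $b$ actions each, our contributions are as follows.

(i) The minimax exploration length is $\min\{1/(q\theta_0),\,V/\theta_0^2\}$, up to a factor $O(b^2nm)$, where $V$ depends only on the network and the depth.

(ii) For $b\ge4$, the first term is the smaller one on every network. For $b\in\{2,3\}$, the second can be smaller by a factor $(4/b)^{n+o(n)}$. We evaluate $V$ for Erdős–Rényi networks and attain its exponent by parity polling.

(iii) For a small link probability $p$, the majority polling rule of [6] has its correctness threshold at depth $2\log b/p$. This is linear in $n$ when the mean degree is bounded.

The problem also belongs to the literature on missing data. Weighting complete columns is the Horvitz–Thompson method [7]. Cohen and Kaplan [8] improve on it with partial samples for functions including OR, and Berrett [9] expresses the asymptotically efficient variance as a quadratic program. The closest problem is lossy population recovery [10], whose dimension-free rate under independent erasures is known [11], [12]. The lower bounds there need a dimension that is large relative to the accuracy. In a game, the dimension is at most $\log_2(1/\theta_0)$, and relaying correlates the erasures. The optimal rate is then different (Section V). We borrow the duality between linear estimators and two-point lower bounds from [11], [13]. Fourier expansions have been used for noisy population recovery, e.g., in [14].

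Section II formulates the problem and Section III describes the polling rules. Sections IV and V contain the analytical results and a numerical comparison. Section VI concludes.

## II. PROBLEM FORMULATION

Consider a normal-form game with agents $\mathcal N=\{1,\dots,n\}$ and action sets $A^j=\{0,\dots,b-1\}$, where $b\ge2$. In each phase, the agents draw a profile $a$ uniformly and play it with a small in-phase exploration probability $\varepsilon$. Let $\bar u^j$ be the resulting *effective* payoff of agent $j$, i.e., its payoff against the perturbed actions of the others. As in [6, Assumption 2], agents evaluate it exactly. The linear map from payoffs to effective payoffs is invertible, so either one specifies the game.

Given $a$, each agent $j$ independently signals content, $s^j=1$, with probability
$$
\pi^j(a)=\mathbb I\Big\{\bar u^j(a)\ge\max_x\bar u^j(x,a^{-j})-\epsilon^j\Big\}\,\xi^{\,w^j(C^j-g^j(\bar u^j(a)))},
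$$
and signals $s^j=0$ otherwise. Here $\epsilon^j$ is a tolerance, $\xi\in(0,1)$, $C^j\ge\max_a g^j(\bar u^j(a))$, and the welfare is $\sum_jw^jg^j(\bar u^j)$. The probability that $a$ is explored and endorsed by all agents is
$$
\theta(a)=b^{-n}\prod_j\pi^j(a).
$$
It is largest at the effective $\epsilon$-equilibrium of highest welfare.

The communication graphs are i.i.d. across phases, have a known law, and are independent of the play. The signals of phase $k$ form a *column*, which is relayed one hop per phase during phases $k,\dots,k+m-1$. Agents retain the entries they receive, as in [6, Algorithm 1].

Fix agent $i=n$, and let $D=\{1,\dots,d\}$, with $d=n-1$, be the set of other agents. Let $H\subseteq D$ be the set of agents whose entries in a given column reach $i$. Define
$$
\mu(S)=\Pr(H=S),\qquad R=|H|,\qquad q=\mu(D).
$$
We write $s\in\{0,1\}^D$ for the signals of the others and $s_S$ for their restriction to $S$. For a function $F$ on $\{0,1\}^D$, its marginal is $F_S(x)=\sum_{s:\,s_S=x}F(s)$. The number of zeros in $x$ is $z(x)$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural.

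A *decision rule* selects an action for agent $i$ after $K$ phases. It may use the agent's own history, every table received, and all the graphs. Our goal is to *find the smallest $K$ for which some decision rule reliably selects the agent's part of the optimal equilibrium.*

## III. POLLING OVER INCOMPLETE TABLES

We first restate the existing rule and then introduce the alternatives.

### A. Majority Polling

After each of the $m$ exchanges of a column, Networked-DOEL checks whether all known entries equal one. If at least half of the checks succeed, it increments the counter of the explored action. It finally commits to the action with the largest counter.

An agent always knows its own entry, and known entries accumulate. Once a check fails, all later checks therefore fail. Hence majority polling counts a phase exactly when the agent is content and hears no discontent within $\lceil m/2\rceil$ exchanges.

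### B. Unbiased Polls

A *poll* is a possibly randomized real score $f(S,x)$ for the observation $H=S$, $s_S=x$. It is *unbiased* if
$$
\mathrm E[f(H,s_H)]=\mathbb I\{s=\mathbf 1\}\qquad\text{for every fixed }s. \tag{1}
$$
Define
$$
v(f)=\max_s\mathrm E[f(H,s_H)^2],\qquad V=\min_{f\text{ unbiased}}v(f).
$$
By Jensen's inequality, deterministic polls suffice for the minimum. If $q>0$, the *complete-column poll* $f=\mathbb I\{H=D,\ s=\mathbf 1\}/q$ is unbiased.

### C. Parity Polling

Unanimity has the Fourier expansion
$$
\mathbb I\{s=\mathbf 1\}=2^{-d}\sum_{U\subseteq D}(-1)^{z(s_U)}.
$$
Every set of heard agents thus supplies a term. Let the agent select a random subset $U\subseteq H$, or abstain, without looking at the signals. Let $\nu(U)$ be the overall probability of selecting $U$, and suppose that it is positive for every $U\subseteq D$. The *parity poll* scores zero on abstention, and otherwise scores $(-1)^{z(s_U)}/(2^d\nu(U))$. It is unbiased, and
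$$
v(f)=4^{-d}\sum_{U\subseteq D}\frac1{\nu(U)}. \tag{2}
$$

For Erdős–Rényi graphs $G(n,p)$, we use the following selections.

- If $m=1$, keep each member of $H$ independently with probability $\bar p/p$, where $\bar p=\min\{p,1/2\}$.
- If $m\ge2$, draw $r$ uniformly from $\{0,\dots,d\}$. Select a uniform $r$-subset of $H$ if $R\ge r$, and abstain otherwise. By symmetry, $\nu(U)=\Pr(R\ge r)/\big(n\binom dr\big)$ for $|U|=r$.

> **Algorithm 1: Networked-DOEL with an unbiased poll**
>
> **Require:** poll $f$, batch size $B$, number of batches $L$.
>
> *Exploration*
> 1. Explore, signal, and exchange tables as in [6] for $K=mBL$ phases.
> 2. Divide the columns $1,m+1,2m+1,\dots$ into $L$ batches of size $B$.
> 3. In each batch, score each $x\in A^i$ by the average of $\mathbb I\{a^i=x\}\,s^i f(H,s_H)$. An action with the highest score wins the batch.
>
> *Exploitation*
>
> 4. Commit to an action that has won the most batches.

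## IV. ANALYTICAL RESULTS

In this section, we first characterize the exploration length for general networks, then evaluate it for Erdős–Rényi networks, and finally analyze majority polling. We consider the following class of games.

*Assumption 1.* There is a profile $a_*$ with $\theta(a_*)\ge\theta_0>0$ and $\sum_{a\ne a_*}\theta(a)\le\theta(a_*)/2$.

The second condition follows from [6, Assumption 1] when its slack parameter is at least the number of effective equilibria. Note that $\theta_0\le b^{-n}$ necessarily. Define
$$
\mathcal K=\min\Big\{\frac1{q\theta_0},\ \frac V{\theta_0^2}\Big\}.
$$

***Theorem 1.*** *Let $q>0$ and $\beta\in(0,1/4)$.*

*(i) Run Algorithm 1 with $B=\lceil96\mathcal K\rceil$ and $L=\lceil8\log(1/\beta)\rceil$. Use the complete-column poll if $\mathcal K=1/(q\theta_0)$, and a poll attaining $V$ otherwise. Under Assumption 1, the agent selects $a_*^i$ with probability at least $1-\beta$.*

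*(ii) Let $n\ge8$ and $\theta_0\le b^{-n}/50$. Fix any $\xi$ and any tolerances $\epsilon^j\in[0,\infty]$, and take utilitarian welfare with $C^j=0$. Every decision rule with error probability at most $\beta$ on all games satisfying Assumption 1 needs*
$$
K\ge\frac{\mathcal K}{1024\,b^2n}\log\frac1{4\beta}.
$$
*If instead $q=0$, no finite $K$ suffices.*

Part (i) also holds for any unbiased poll $f$ with $v(f)$ in place of $V$. Taking the largest $\mathcal K$ among the agents and $\beta=1/(nT)$ gives $O(m\mathcal K\log(nT))$ exploration phases for a horizon $T$.

The next theorem evaluates $V$ in terms of
$$
\Phi=\min_{0\le\lambda\le1}\mathrm E\big[(1+\lambda)^{2R}(1-\lambda)^{2(d-R)}\big],\qquad 0^0:=1.
$$

***Theorem 2.*** *(i) Every network with $q>0$ satisfies $V\ge1/\Phi\ge4^{-d}/q$.*

*(ii) For $G(n,p)$ with $m=1$, the parity poll is exactly optimal, and $V=1/\Phi=(4\bar p(1-\bar p))^{-d}$.*

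*(iii) For $G(n,p)$ with $0<p<1$ and $m\ge2$, the parity poll satisfies*
$$
1/\Phi\le V\le v(f)\le n^2(n^3/p)^m/\Phi.
$$

Hence the better of parity polling and complete-column polling has the optimal exponent whenever $m\log(n/p)=o(n)$. The gain from incomplete columns is
$$
\mathsf G=\frac{1/(q\theta_0)}{\mathcal K}=\max\Big\{1,\frac{\theta_0}{qV}\Big\}.
$$

***Corollary 1.*** *On every network, $\mathsf G\le\max\{1,(4/b)^n\}$. In particular, $\mathsf G=1$ for $b\ge4$. For $b\in\{2,3\}$, $\theta_0=b^{-n}/50$, and $G(n,p)$ with $n\to\infty$:*

*(a) if $m=1$ and $p$ is fixed, then $\mathsf G=\max\{1,4(1-p)/b\}^{n+o(n)}$;*

*(b) if $m$ is fixed and $p=c/n$ for a constant $c>0$, then $\mathsf G=(4/b)^{n+o(n)}$;*

*(c) if $m=2$ and $p=(\log n)/n$, then $\mathsf G=\max\{1,64/(27b)\}^{n+o(n)}$.*

The last result concerns the rule in Section III-A.

***Theorem 3.*** *Fix $b$ and let $\theta_0=b^{-n}/50$. Consider $G(n,p)$ with $p\to0$, $\log(1/p)=o(n)$, and $mp\to\alpha\in[0,\infty)$. The following hold for all large $n$.*

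*(i) If $\alpha>2\log b$, then under Assumption 1, majority polling almost surely selects $a_*^i$ for all large $K$.*

*(ii) If $\alpha<2\log b$, there is a game with payoffs in $\{0,1\}$ and a unique pure Nash equilibrium with the following property. For all small $\varepsilon$, Assumption 1 holds, but for all large $K$ majority polling almost surely commits to a non-equilibrium profile that loses one unit of welfare per stage.*

*Moreover, $q\to1$ for every $\alpha>0$.*

Majority polling can therefore fail even when almost all columns are complete. The loss in (ii) does not vanish with $\varepsilon$. Thus the $O(\varepsilon T+\log T)$ regret bound of [6, Theorem 1], whose proof counts complete columns, does not carry over to majority polling without a depth condition.

### Proof of Theorem 1

*Part (i).* The selected columns use disjoint sets of graphs, so they are i.i.d. Let $\theta_*=\theta(a_*)$. By (1), the score of $x$ has mean $\sum_{a:\,a^i=x}\theta(a)$. This is at least $\theta_*$ for $x=a_*^i$ and at most $\theta_*/2$ otherwise.

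A batch can have a wrong winner only if some score deviates from its mean by at least $\theta_*/4$. By Chebyshev's inequality summed over $x$, this has probability at most $16\,\mathrm E[s^if^2]/(B\theta_*^2)$. We always have $\mathrm E[s^if^2]\le v(f)$. For the complete-column poll,
$$
\mathrm E[s^if^2]=\frac1q\sum_a\theta(a)\le\frac{3\theta_*}{2q}.
$$
Each batch therefore errs with probability at most $24\mathcal K/B\le1/4$. By Hoeffding's inequality, the probability that at least half of the batches err is at most $e^{-L/8}\le\beta$.

*Part (ii).* The following lemma provides a perturbation that changes the probability of unanimity but is hard to see through the tables. It uses Theorem 2(i), which is proved independently below.

***Lemma 1.*** *There are a distribution $P$ of full support on $\{0,1\}^D$ and a function $\Delta$ with $\Delta(\mathbf 1)=1$ such that*
$$
\sum_S\mu(S)\sum_x\frac{\Delta_S(x)^2}{P_S(x)}\le\frac2V,\qquad \sum_s|\Delta(s)|\le\sqrt2\cdot2^d. \tag{3}
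$$
*If $q=0$, the same holds with $1/V$ read as zero.*

*Proof.* If $q=0$, take $P$ uniform and $\Delta(s)=(-1)^{z(s)}$, whose proper marginals vanish.

Otherwise, let $v_P(f)=\sum_S\mu(S)\sum_xP_S(x)f(S,x)^2$. This is convex in $f$ and linear in $P$. The minimax theorem gives a distribution $P'$ with $v_{P'}(f)\ge V$ for all unbiased $f$. Let $P$ be the average of $P'$ and the uniform distribution. Let $f$ minimize $v_P$ subject to (1), with value $v_*\ge V/2$.

The Lagrange conditions give a function $\Gamma$ with $f(S,x)=\Gamma_S(x)/P_S(x)$ whenever $\mu(S)>0$. By (1),
$$
v_*=\sum_S\mu(S)\sum_x\Gamma_S(x)f(S,x)=\Gamma(\mathbf 1).
$$
For $\Delta=\Gamma/v_*$, the first sum in (3) equals $1/v_*\le2/V$. Its term $S=D$, Cauchy–Schwarz, and Theorem 2(i) give
$$
\Big(\sum_s|\Delta(s)|\Big)^2\le\sum_s\frac{\Delta(s)^2}{P(s)}\le\frac2{qV}\le2\cdot4^d.\qquad\square
$$

We now embed this perturbation in two games, indexed by $\sigma\in\{0,1\}$. The difficulty is that the signals must be independent given the profile, and only $b^n$ equally likely profiles are available.

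*Step 1: Target signal probabilities.* Let $\eta=b^n\theta_0\le1/50$. Write $s=(s^1,s^2,s^3,y)$, and put
$$
\delta(y)=\Delta(1,1,1,y),\qquad \rho(y)=P(1,1,1,y).
$$
Call a tuple $(a^2,\dots,a^d)$ a *cell*. There are $M=b^{d-1}\ge2^{d-1}$ cells. For each $y$ and each $e\in\{0,1\}$, give the label $(e,y)$ to $N_y$ cells, where
$$
N_{\mathbf 1}=1,\qquad N_y=\big\lceil\eta|\delta(y)|+M\rho(y)/16\big\rceil\quad(y\ne\mathbf 1).
$$
By (3), this uses at most $2^{d-2}+2\sqrt2\,\eta\,2^d+M/8\le3M/4$ cells.

Let $Z$ consist of the $d+4$ vectors $s\ne\mathbf 1$ that have $y=\mathbf 1$ or have exactly one zero. Divide the remaining cells as evenly as possible among the members of $Z$. Since $M/4\ge d+4$ for $d\ge7$, each member receives at least $M/(8(d+4))\ge M/(16d)$ cells.

Agent $i$ is always content. On a cell assigned to $s\in Z$, the other agents signal $s$. On a cell labeled $(e,y)$, agents $4,\dots,d$ signal $y$, agent 2 signals $s^2=\mathbb I\{a^1=1\}$, and agent 3 signals $s^2\oplus e$. If $a^1,a^i\in\{0,1\}$, agent 1 is content with probability
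$$
c_y+(-1)^{a^i+\sigma+e}\,\frac{\eta\,\delta(y)}{2N_y}, \tag{4}
$$
where $c_{\mathbf 1}=\eta/2$ and $c_y=1/2$ for $y\ne\mathbf 1$. Otherwise agent 1 is discontent. By the choice of $N_y$, the value (4) lies in $[0,1]$.

Exactly one profile $a_*$ can be endorsed unanimously. It has the cell labeled $(0,\mathbf 1)$, $a^1=1$, and $a^i=\sigma$. It is endorsed with probability $\eta$.

*Step 2: Realization by games.* Denote these targets by $\tilde\pi^j$. For fixed $a^{-j}$, all positive values of $\tilde\pi^j(\cdot,a^{-j})$ coincide. Take $\tau\in(0,\theta_0/2]$ smaller than every positive target, and set
$$
\bar u^j(a)=\frac{\log\max\{\tilde\pi^j(a),\tau\}}{\log(1/\xi)}.
$$
Where $\tilde\pi^j(a)>0$, action $a^j$ is a best response, so $\pi^j(a)=\tilde\pi^j(a)$. Elsewhere $\pi^j(a)\le\tau$. Hence $\theta(a_*)=\theta_0$ and $\sum_{a\ne a_*}\theta(a)\le\tau$, and Assumption 1 holds.

Agent $i$ has payoff zero everywhere, so its payoffs reveal nothing. For fixed $K$, the error probability of a rule is continuous in the signal probabilities. Letting $\tau\to0$, it suffices to prove the bound for the targets.

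*Step 3: One column.* Let $Q^\sigma$ be the law of $(a^i,s)$. The two laws agree when $a^i\notin\{0,1\}$. For $a^i\in\{0,1\}$, (4) gives
$$
(Q^0-Q^1)(a^i,s)=\theta_0\,(-1)^{a^i}\,\delta(y)\prod_{j=1}^3(2s^j-1). \tag{5}
$$
The marginals $Q^0_S$ and $Q^1_S$ therefore agree unless $S\supseteq\{1,2,3\}$. For such $S$ and $x\in\{0,1\}^S$, let $x^+$ be $x$ with its first three entries set to one. Then $|Q_S^0-Q_S^1|(a^i,x)=\theta_0|\Delta_S(x^+)|$. We claim that, unless $S=D$ and $x=\mathbf 1$,
$$
(Q_S^0+Q_S^1)(a^i,x)\ge\frac{P_S(x^+)}{16b^2d}. \tag{6}
$$

For $y\ne\mathbf 1$, the cells labeled $(s^2\oplus s^3,y)$, together with $a^1=s^2$, give
$$
(Q^0+Q^1)(a^i,s)\ge N_yb^{-n}\ge\rho(y)/(16b^2).
$$
If $x^+\ne\mathbf 1$, summing this over the completions of $x$ proves (6). If $x^+=\mathbf 1$, then $x$ has a completion in $Z$, so the left side of (6) is at least $1/(8bd)$. This proves the claim.

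Let $h_S=\frac12\sum\big(\sqrt{Q_S^0}-\sqrt{Q_S^1}\big)^2$ be the squared Hellinger distance. It is at most $\frac12\sum(Q_S^0-Q_S^1)^2/(Q_S^0+Q_S^1)$. The complete unanimous observations contribute $\theta_0$ to $h_D$. Each $x^+$ corresponds to two values of $a^i$ and eight values of $x$. Thus (3) and (6) yield
$$
\mathrm E[h_H]\le q\theta_0+\frac{256\,b^2d\,\theta_0^2}{V}\le\frac{256\,b^2n}{\mathcal K}. \tag{7}
$$
Moreover, $h_S$ is at most the total variation distance. By (3) and (5), this is at most $4\sqrt2\,\eta<1/2$.

*Step 4: All columns.* Give the agent $m-1$ further exchanges, so that every column is relayed in full. The heard sets $H_1,\dots,H_K$ are dependent, but the observed columns are independent given the graphs. By $1-h\ge e^{-2h}$ on $[0,1/2]$ and Jensen's inequality, the Hellinger affinity of the two complete records is
$$
\mathrm E\prod_{k=1}^K(1-h_{H_k})\ge\exp(-2K\,\mathrm E[h_H]).
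$$
By Le Cam's inequality, the two error probabilities sum to at least half the squared affinity. Hence $2\beta\ge\frac12\exp(-4K\,\mathrm E[h_H])$, and (7) gives the bound. If $q=0$, then $\mathrm E[h_H]=0$ and the inequality fails for every $K$. ∎

### Proof of Theorem 2

*Part (i).* Multiply (1) by $(-\lambda)^{z(s)}$ and sum over $s$. For a deterministic poll, this gives
$$
1=\sum_S\mu(S)(1-\lambda)^{d-|S|}\sum_x(-\lambda)^{z(x)}f(S,x)\le\mathrm E\big[(1-\lambda)^{d-R}(1+\lambda)^R\,|f(H,s_H)|\big].
$$
In the last expectation, the entries of $s$ are independently zero with probability $\lambda/(1+\lambda)$. Cauchy–Schwarz gives $1\le\Phi\,v(f)$. The choice $\lambda=1$ gives $\Phi\le4^dq$.

*Part (ii).* Here $\Phi=\min_\lambda\big(p(1+\lambda)^2+(1-p)(1-\lambda)^2\big)^d$. The minimum is $(4\bar p(1-\bar p))^d$, attained at $\lambda=1-2\bar p$. By (2), $v(f)=4^{-d}\big(1/\bar p+1/(1-\bar p)\big)^d=1/\Phi$.

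*Part (iii).* Read the $m$ graphs backward in time. Let $X_l$ be the number of agents, including $i$, that can reach $i$ through the last $l$ graphs. Then $X_0=1$, $R=X_m-1$, and conditionally on the previous steps,
$$
n-X_l\sim\mathrm{Bin}\big(n-X_{l-1},\,(1-p)^{X_{l-1}}\big).
$$
The following lemma shows that the upper tail of $R$ is nearly log-concave.

***Lemma 2.*** *There is a convex nondecreasing function $I:[0,d]\to[0,\infty)$ with $I(0)=0$ such that, for every integer $r\in[0,d]$,*
$$
\Pr(R=r)\le n^{m-1}e^{-I(r)},\qquad\Pr(R\ge r)\ge(p/n^2)^me^{-I(r)}.
$$

*Proof.* For $t\ge0$, let $\phi_t(x)=-\log\big(1-(1-e^{-t})(1-p)^x\big)$. For real $x,x'\in[1,n]$, define
$$
J(x,x')=\sup_{t\ge0}\big\{(n-x)\phi_t(x)-t(n-x')\big\}.
$$
Expanding the logarithm shows that $\phi_t$ is nonnegative, nonincreasing, and convex. Its product with $n-x$ has the same three properties. Thus $J$ is jointly convex, nonincreasing in $x$, and nondecreasing in $x'$. Also $0\le J\le n\log(1/p)$ and $J(1,1)=0$. Set
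$$
I(r)=\inf\Big\{\sum_{l=1}^mJ(x_{l-1},x_l):\ x_0=1,\ x_m=r+1,\ x_l\in[1,n]\Big\}.
$$
This function is convex and nondecreasing, and $I(0)=0$.

By Chernoff's bound, a transition from $x$ to $x'$ has probability at most $e^{-J(x,x')}$. Summing over at most $n^{m-1}$ integer paths gives the first inequality.

For the second, it suffices to show that, for real $x,x'$ and every integer $\hat x\in[x,n]$,
$$
\Pr(X_l\ge x'\mid X_{l-1}=\hat x)\ge(p/n^2)\,e^{-J(x,x')}. \tag{8}
$$
This is trivial if $x'\le\hat x$. Otherwise, put $j=\lceil x'\rceil-1\ge\hat x$ and condition on $X_{l-1}=\hat x$. We have
$$
\Pr(X_l\ge j)\ge e^{-J(\hat x,j)}/n\ge e^{-J(x,x')}/n.
$$
If $j$ is at least the mean, the first inequality is the method-of-types bound for a binomial point probability. If $j$ is below the mean, some mode is at least $j$, and a mode has probability at least $1/n$.

The ratio of consecutive binomial probabilities gives $\Pr(X_l=j+1)\ge(p/d)\Pr(X_l=j)$. Hence $\Pr(X_l\ge j+1)\ge(p/n)\Pr(X_l\ge j)$, which proves (8). $\square$

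Define
$$
\psi(r)=2r\log\frac{2r}d+2(d-r)\log\frac{2(d-r)}d,\qquad\Lambda=\max_{r\in[0,d]}\{I(r)-\psi(r)\}.
$$
The entropy bound gives $4^{-d}\binom dr^2\le e^{-\psi(r)}$. By (2) and Lemma 2,
$$
v(f)=n\sum_{r=0}^d\frac{4^{-d}\binom dr^2}{\Pr(R\ge r)}\le n^2(n^2/p)^me^{\Lambda}. \tag{9}
$$
It remains to show that $\Phi\le n^me^{-\Lambda}$.

A finite convex function on a closed interval is upper semicontinuous, so $\Lambda$ is attained at some $r_*$. Since $I$ is nondecreasing and $\psi$ is smallest at $d/2$, we may take $r_*\ge d/2$. If $r_*=d$, then $\Phi\le4^dq\le n^{m-1}e^{\psi(d)-I(d)}$, as required.

Otherwise, put $\lambda=2r_*/d-1\in[0,1)$. The tangent to $\psi$ at $r_*$ is
$$
\ell(r)=2r\log(1+\lambda)+2(d-r)\log(1-\lambda).
$$
We have $I\le\psi+\Lambda$, with equality at $r_*$. A supporting line of $I$ at $r_*$ therefore also supports $\psi+\Lambda$, and so it equals $\ell+\Lambda$. Hence $I\ge\ell+\Lambda$ everywhere, and
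$$
\Phi\le\sum_{r=0}^d\Pr(R=r)\,e^{\ell(r)}\le n^me^{-\Lambda}.\qquad∎
$$

### Proof of Corollary 1

The general bound follows from $qV\ge4^{-d}$ and $\theta_0\le b^{-n}$. Part (a) follows from Theorem 2(ii) and $q=p^d$, as does the case $m=1$ of (b).

For (b) with $m\ge2$ and $t>0$, we have
$$
\mathrm E[e^{tX_l}\mid X_{l-1}=x]\le\exp\big(x(t+c(e^t-1))\big).
$$
Iterating shows that $\mathrm E[e^{tX_m}]$ is bounded in $n$ for each $t$. Thus $\log(1/q)/n\to\infty$, and Lemma 2 gives $I(d)/n\to\infty$.

Convexity gives $I(r_*)\le(r_*/d)I(d)$. Maximality of $r_*$ then gives $(1-r_*/d)I(d)\le\psi(d)=O(n)$. Therefore $r_*/d\to1$ and $\Lambda\le I(d)-n\log4+o(n)$. Now (9) and Lemma 2 give $qV\le4^{-n+o(n)}$, matching the general bound.

For (c), put $u=(1-p)^x$. Uniformly over $x\le3n/\log n$, the binomial formula gives $\Pr(X_1=x)=e^{-x\log n+o(n)}=u^ne^{o(n)}$. Larger $x$ have total probability $e^{-3n+o(n)}$, which is negligible in both limits below. Given $X_1=x$, each of the remaining $n-o(n)$ agents is missed independently with probability $u$. Consequently,
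$$
q^{1/n}\to\max_uu(1-u)=\frac14,\qquad\Phi^{1/n}\to\min_\lambda\max_u\,u\big[(1+\lambda)^2-4\lambda u\big]=\frac{16}{27},
$$
where $(\lambda,u)=(1/3,2/3)$ is a saddle point. Theorem 2(iii) completes the proof. ∎

### Proof of Theorem 3

Let $\varphi_l$ be the probability that the signal of a given agent $j\ne i$ does not reach $i$ in $l$ exchanges.

***Lemma 3.*** *If $p\to0$ and $lp\to\gamma\in[0,\infty)$, then $\varphi_l=e^{-\gamma n+o(n)}$.*

*Proof.* Agent $j$ is isolated throughout with probability $(1-p)^{ld}$. This gives the lower bound and settles the case $\gamma=0$.

For $\gamma>0$, fix an integer $W\ge3$ and form $W$ consecutive blocks of $\lfloor l/W\rfloor$ exchanges. The unions of the graphs in the blocks are independent $G(n,p')$ graphs with $p'\to1-e^{-\gamma/W}$. Call an agent *quiet* in a block if it has fewer than $n^{2/3}$ neighbors there. This has probability $e^{-\gamma n/W+o(n)}$.

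Let $t$ be the first block in which $j$ is not quiet, with $t=W+1$ if there is none. If $j$ is not heard, one of two events occurs.

- Agent $i$ is quiet in every block after $t+1$. For each value of $t$, this makes a specified agent quiet in at least $W-2$ distinct blocks.
- Agent $i$ is not quiet in some block $t'\ge t+2$. The neighborhood of $j$ in block $t$ and that of $i$ in block $t'$ must then be disjoint, with no link between them in block $t+1$.

Hence
$$
\varphi_l\le(W+1)e^{-\gamma n(W-2)/W+o(n)}+W^2(1-p')^{n^{4/3}}.
$$
Let $n\to\infty$ and then $W\to\infty$. $\square$

For $\alpha>0$, the lemma gives $1-q\le d\varphi_m\to0$. Now put $\varphi=\varphi_{\lceil m/2\rceil}=e^{-\alpha n/2+o(n)}$. The counter increments are stationary and finitely dependent, so the counter of $x$ almost surely grows at its mean rate $\bar c(x)$.

*Part (i).* A non-unanimous phase is counted only if its lowest-numbered discontent agent is unheard. Thus
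$$
0\le\bar c(x)-\sum_{a:\,a^i=x}\theta(a)\le\varphi.
$$
For large $n$, we have $\varphi<\theta_0/2$, so $a_*^i$ has the strictly largest rate.

*Part (ii).* Let agent $i$ always receive 1. If $a^i=1$, each other agent $j$ receives $\mathbb I\{a^j=1\}$. If $a^i\ne1$, agent 1 receives $\mathbb I\{a^1=a^2\}$, agent 2 receives $\mathbb I\{a^1\ne a^2\}$, and the rest receive 1.

The all-ones profile is the unique pure Nash equilibrium and has utilitarian welfare $n$. Every profile with $a^i\ne1$ has welfare $n-1$. Take $\epsilon^j=1/2$ and $C^j=1$.

At $\varepsilon=0$, the signals equal the payoffs. If $a^i=x\ne1$, exactly one agent is discontent, so $b\,\bar c(x)=\varphi$. If $a^i=1$, the probability of fewer than two discontent agents is at most $nb^{1-d}$. Two given agents are both unheard with probability at most $(1-p)\varphi$, because in the last backward step they are missed independently, each with probability at most $1-p$. Hence
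$$
b\,\bar c(1)\le nb^{1-d}+(1-p)\varphi<\varphi
$$
for large $n$, since $p\varphi=e^{-\alpha n/2+o(n)}$ and $\alpha/2<\log b$.

With tolerance $1/2$, the signal probabilities are continuous in $\varepsilon$ at zero. For all small $\varepsilon$, the strict inequality $\bar c(1)<\bar c(x)$ therefore persists, and Assumption 1 holds. Agent $i$ eventually selects an action other than 1. ∎

## V. NUMERICAL RESULTS

We evaluate the formulas above for $b=2$ and $\theta_0=2^{-n}/50$. No simulation is involved. An entry $\chi$ means that the method's guarantee requires $\chi^{n+o(n)}$ phases.

| Method | $m=1$, $p=1/4$ | $m=1$, $p=1/10$ | $m=2$, $p=(\log n)/n$ |
|---|---|---|---|
| Schedule of [6], with the true $q$ | $64$ | $400$ | $64$ |
| Dimension-free recovery [11] | $64$ | $2^{18}$ | n/a |
| Unbiased estimator of [10] | $12$ | $36$ | n/a |
| Complete-column polling | $8$ | $20$ | $8$ |
| **Parity polling** | $\mathbf{16/3}$ | $\mathbf{100/9}$ | $\mathbf{27/4}$ |
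| Lower bound for all rules | $16/3$ | $100/9$ | $27/4$ |

The second row uses the rate $\theta_0^{-2(1-p)/p}$ from [11, Theorem 1]. The third uses the score $(-(1-p)/p)^{z(s_H)}$, whose worst-case second moment is $((1-p)/p)^d$. Both require independent erasures.

In the first scenario, all agents succeed with probability tending to one after $(16/3)^{n+o(n)}$ phases. The expected number of complete unanimous columns seen by then, summed over all agents, is $(2/3)^{n+o(n)}$. With high probability, the agents thus coordinate on the optimal equilibrium although none of them has seen it endorsed by everyone.

## VI. CONCLUSION

We determined the worst-case value of incomplete columns in Networked-DOEL. They save at most a polynomial factor when agents have four or more actions, and can save a factor $(4/b)^{n+o(n)}$ when agents have fewer. Parity polling realizes this gain without changing any message. Majority polling can instead select a non-equilibrium even when nearly every column is complete.

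Our lower bound covers all decision rules, but it keeps the uniform exploration and the tables of [6]. It does not constrain protocols that adapt the exploration or encode other messages. Remaining questions include closing the factor $O(b^2nm)$, evaluating $V$ sharply when $m\log(n/p)$ is at least of order $n$, and polling under an unknown network law.
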